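# A Short Hardness Proof for Highway Pricing with Nearly Homogeneous Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the highway pricing problem, a seller sets tolls on the segments of a path in order to earn as much as possible from customers who each want one sub-path. Grigoriev, van Loon and Uetz proved that, for every constant ε > 0, the problem is weakly NP-hard even if the valuations per segment differ by a factor of at most 1 + ε, valuations are monotone, and valuations per segment are monotone decreasing. We give a short proof of this theorem by a direct reduction from the maximum acyclic subgraph problem. A customer's valuation in our instances depends only on the length of her sub-path, so the three restrictions can be read off from one formula. The proof yields strong NP-hardness, and therefore also covers the same authors' hardness theorem for general bundle pricing.

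**Keywords:** Highway pricing, bundle pricing, strong NP-hardness, maximum acyclic subgraph.

## 1 Introduction

The *highway pricing problem* of Guruswami et al. [7] models the owner of a toll road of unlimited capacity. The owner knows which stretch of the road each driver wants to use and how much she is willing to pay for it. The question is which toll to put on each segment.

Formally, the segments $I=\{1,\dots,m\}$ are the edges of a path, in this order. Each customer $j\in J=\{1,\dots,n\}$ has a nonempty set $I_j\subseteq I$ of consecutive segments and a valuation $v_j>0$. For nonnegative prices $p=(p_1,\dots,p_m)$ and $S\subseteq I$, write $p(S)=\sum_{i\in S}p_i$. Customer $j$ is a *winner* if $p(I_j)\le v_j$. A winner pays $p(I_j)$, and any other customer pays nothing.

**Definition 1.** *The revenue of a price vector is the sum of all payments. The highway pricing problem is to find a price vector of maximum revenue.*

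### 1.1 Related Work

Briest and Krysta [2] established weak NP-hardness by a reduction from PARTITION. Grigoriev, van Loon and Uetz [6] extended that reduction to nearly homogeneous, monotone valuations, and theirs is the theorem we reprove. They also obtained strong NP-hardness under the same restrictions for arbitrary bundles, by a separate reduction from INDEPENDENT SET. Elbassioni et al. [3] proved that the highway problem with unrestricted valuations is strongly NP-hard, using variable and clause gadgets in a reduction from MAX-2-SAT. Grandoni and Rothvoß [5] gave a PTAS.

Several ingredients of our proof have appeared before. Viewing highway prices through their partial sums is standard; see Balcan et al. [1]. Khandekar et al. [9] used the maximum acyclic subgraph problem to prove hardness of approximation for pricing the vertices of a general graph. Enforcing a constraint by many copies of one customer is a common device, found for example in [6].

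### 1.2 Motivation & Results

The following parameter, taken from [6], measures how far valuations are from being proportional to length.

**Definition 2 (Inhomogeneity).** *The average valuation of customer $j$ is $\bar v_j=v_j/|I_j|$. The inhomogeneity of an instance is $\alpha=\max_j\bar v_j/\min_j\bar v_j$.*

*Example 1.* Take three segments. Let a trip be worth 10 per segment if it has at most two segments, and 9 per segment otherwise. The sub-paths $\{1,2\}$, $\{2,3\}$, $\{1,2,3\}$, $\{2\}$ then have valuations $20,20,27,10$, and $\alpha=10/9$. All price vectors satisfy
$$p(\{1,2\})+p(\{2,3\})=p(\{1,2,3\})+p(\{2\}).$$
So if both sub-paths on the right are sold, the two on the left cost at most 37 together, although they are worth 40. When many customers want the two on the left, the seller does better to give up one of the two on the right.

The main theorem of [6] says that the problem is NP-hard for $\alpha\le 1+\varepsilon$ under two further monotonicity conditions. Its proof combines a gadget for each number of a PARTITION instance with an extra gadget that forces some prices to zero. It analyzes the optimal prices within each gadget, and it leaves the verification of the restrictions to a case study.

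Our proof rests on the observation that the conflict in Example 1 is that of a directed cycle of length two, and that the same identity holds for directed cycles of any length. The construction has two kinds of customers and two average valuations, and it needs no analysis of optimal prices. The only outside fact we use is the NP-completeness of the source problem. Since all numbers are polynomially bounded, the one reduction gives Theorems 1 and 4 of [6] as well as the strong NP-hardness result of [3].

The proof is in Section 2, together with a variant for increasing average valuations. For completeness, Section 3 recovers the approximation guarantee of [6] by a standard argument. Section 4 treats arbitrary bundles.

## 2 Hardness of the highway problem with nearly homogeneous valuations

If $\alpha=1$, charging the common average valuation on every segment collects all valuations in full. Any fixed amount of inhomogeneity makes the problem hard.

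**Theorem 1.** *For every constant $\varepsilon>0$, the highway pricing problem is strongly NP-hard on the instances that meet all of the following conditions:*

1. *$\alpha\le 1+\varepsilon$;*
2. *valuations are monotone: $v_j\le v_{j'}$ whenever $I_j\subseteq I_{j'}$;*
3. *average valuations are monotone decreasing: $\bar v_j\ge\bar v_{j'}$ whenever $I_j\subseteq I_{j'}$.*

*Proof.* We reduce from MAXIMUM ACYCLIC SUBGRAPH: given a directed graph $G=(V,E)$ without loops or parallel arcs, and an integer $1\le k\le|E|$, is there a set of at least $k$ arcs that contains no directed cycle? This is FEEDBACK ARC SET stated for the complementary arc set, and it is NP-complete [4, 8].

Let $V=\{1,\dots,t\}$, and put
$$L=2kt,\qquad m=L+t,\qquad M=mt+\lceil 1/\varepsilon\rceil,\qquad N=2M|E|.$$
The highway has $m$ segments. For $a,b\in V$, define the sub-path
$$I_{ab}=\{a+1,\dots,b+L\}.$$
Its length $L+b-a$ lies strictly between $L-t$ and $L+t$. For each $a\in V$ there are $N$ *vertex customers* requesting $I_{aa}$. For each $(a,b)\in E$ there is one *arc customer* requesting $I_{ab}$. Every customer whose sub-path has length $\ell$ has valuation
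$$f(\ell)=\begin{cases}M\ell&\text{if }\ell\le L,\\ (M-1)\ell&\text{if }\ell>L.\end{cases}$$
In particular, vertex customers have valuation $ML$. The number of segments, the number of customers and all valuations are integers bounded by a polynomial in $t$.

Condition 1 holds because $\alpha\le 1+1/(M-1)\le1+\varepsilon$. Condition 2 holds because $\ell<\ell'\le m\le M$ implies $f(\ell)\le M(\ell'-1)\le(M-1)\ell'\le f(\ell')$. Condition 3 holds because $f(\ell)/\ell$ is non-increasing.

We claim that $G$ has an acyclic set of at least $k$ arcs if and only if some price vector has revenue at least
$$T=tNML+kM(L-t).$$

(⇒) Let $F\subseteq E$ be acyclic with $|F|\ge k$. Choose a bijection $\pi:V\to\{1,\dots,t\}$ with $\pi(a)>\pi(b)$ for all $(a,b)\in F$. Set $y_a=y_{a+L}=m\pi(a)$ for $a\in V$, and $y_i=0$ for all other $i\in\{0,\dots,m\}$. This is well defined as $L\ge t$. The prices
$$p_i=M+y_i-y_{i-1}$$
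are nonnegative, since $0\le y_i\le mt\le M$. Their sum over a sub-path telescopes:
$$p(I_{ab})=M|I_{ab}|-m\bigl(\pi(a)-\pi(b)\bigr).$$
Hence every vertex customer wins and pays $ML$. For $(a,b)\in F$, the subtracted term lies between $m$ and $M$, so
$$M(L-t)\le M|I_{ab}|-M\le p(I_{ab})\le M|I_{ab}|-m\le f(|I_{ab}|).$$
Thus the customer of each arc in $F$ wins and pays at least $M(L-t)$, and the revenue is at least $T$.

(⇐) Let $p$ have revenue at least $T$, and let $F$ be the set of arcs whose customers win. Suppose that $F$ contains a directed cycle $C$, with vertex set $V(C)$. With $x_i=p_1+\dots+p_i$ we have $p(I_{ab})=x_{b+L}-x_a$. Each vertex of $C$ is the head of one arc of $C$ and the tail of one, and therefore
$$\sum_{a\in V(C)}p(I_{aa})=\sum_{(a,b)\in C}p(I_{ab}).\tag{1}$$
The lengths $L+b-a$ of the sub-paths on the right add up to $|C|L$. The arc leaving the smallest vertex of $C$ has $b>a$, so its sub-path has a length $\ell>L$ and valuation $M\ell-\ell<M\ell-L$. As all arc customers of $C$ win, (1) gives
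$$\sum_{a\in V(C)}p(I_{aa})\le\sum_{(a,b)\in C}f(|I_{ab}|)\le|C|ML-L.\tag{2}$$
No customer pays more than the price of her sub-path, or more than her valuation. Using the first bound for the vertices of $C$ and the second for the other vertices, we see that the vertex customers pay at most $tNML-NL$ in total. The arc customers pay at most $|E|M(L+t)\le 2M|E|L=NL$. So the revenue is at most $tNML<T$, a contradiction. Hence $F$ is acyclic.

Finally, the vertex customers pay at most $tNML$, so the arc customers pay at least $kM(L-t)$. Each winner among them pays at most $M(L+t)$, whence
$$|F|\ge k\,\frac{L-t}{L+t}=k\,\frac{2k-1}{2k+1}>k-1.\qquad\square$$

The introduction of [6] also mentions increasing average valuations. For these, we discount the short trips instead of the long ones.

**Corollary 1.** *Theorem 1 remains true if condition 3 is replaced by the condition that $\bar v_j\le\bar v_{j'}$ whenever $I_j\subseteq I_{j'}$.*

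*Proof.* Take $N=4M|E|$, and let $f(\ell)=(M-1)\ell$ for $\ell<L$ and $f(\ell)=M\ell$ for $\ell\ge L$. Both $f(\ell)$ and $f(\ell)/\ell$ are non-decreasing, and $\alpha\le1+\varepsilon$ as before. Direction (⇒) is unchanged. In direction (⇐), use the arc leaving the largest vertex of $C$. Its sub-path has a length $\ell$ with $L/2<\ell<L$, so (2) holds with right-hand side $|C|ML-L/2$. The vertex customers then pay at most $tNML-NL/2$, and the arc customers at most $2M|E|L=NL/2$. This gives the same contradiction, and the count of $F$ is unchanged. $\square$

## 3 A $(1+\ln\alpha)$-approximation algorithm

Grigoriev et al. [6] complement their hardness result with a $(1+\ln\alpha+\varepsilon)$-approximation, obtained by grouping customers according to their average valuations. The guarantee also follows from charging one price on all segments, as Guruswami et al. [7] do. The analysis is the familiar integration of a demand curve, and we claim no novelty for it.

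For $r>0$, let $D(r)=\sum_{j:\,\bar v_j\ge r}|I_j|$. Charging $r$ on every segment earns $rD(r)$. Let $R=\max_j\bar v_jD(\bar v_j)$, and let $\bar v_{\min}$ and $\bar v_{\max}$ be the smallest and the largest average valuation. For $r\le\bar v_{\max}$, rounding $r$ up to the nearest average valuation does not change $D(r)$, so $D(r)\le R/r$. Therefore
$$\sum_{j\in J}v_j=\int_0^{\bar v_{\max}}D(r)\,dr\le\bar v_{\min}D(\bar v_{\min})+\int_{\bar v_{\min}}^{\bar v_{\max}}\frac Rr\,dr\le(1+\ln\alpha)R.$$
The left-hand side bounds the optimal revenue from above. To find the best price, compute the lengths $|I_j|$ in $O(nm)$ time, sort the customers by average valuation, and accumulate $D$ in one pass. This proves the following.

**Theorem 2.** *The best uniform price earns at least a fraction $1/(1+\ln\alpha)$ of the optimal revenue, and it can be found in $O(n(\log n+m))$ time.*

## 4 Arbitrary Bundles

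In the *bundle pricing problem*, the sets $I_j$ may be any nonempty subsets of $I$. Every highway instance is a bundle pricing instance, and Section 3 never uses the order of the segments. Theorem 4 and Corollary 1 of [6] therefore need no further construction.

**Corollary 2.** *For every constant $\varepsilon>0$, bundle pricing is strongly NP-hard under conditions 1–3 of Theorem 1. On arbitrary instances, it admits a $(1+\ln\alpha)$-approximation in $O(n(\log n+m))$ time.*

## 5 Conclusions

For every constant $\varepsilon>0$, a discount on long trips by a factor of at most $1+\varepsilon$ is enough to make highway pricing strongly NP-hard. This holds even though the instances have only two average valuations and all requests share the segment $t+1$. Our reduction does rely on many customers requesting the same sub-path, and it does not settle the case where, in addition to conditions 1–3, all requests are distinct.

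## References

1. M.-F. Balcan, A. Blum, T.-H. H. Chan, and M. Hajiaghayi. A theory of loss-leaders: Making money by pricing below cost. In *Internet and Network Economics (WINE 2007)*, volume 4858 of *Lecture Notes in Computer Science*. Springer, 2007.
2. P. Briest and P. Krysta. Single-minded unlimited supply pricing on sparse instances. In *Proceedings of the 17th Annual ACM-SIAM Symposium on Discrete Algorithms*, pages 1093–1102, 2006.
3. K. Elbassioni, R. Raman, S. Ray, and R. Sitters. On the complexity of the highway problem. *Theoretical Computer Science*, 460:70–77, 2012. Preliminary version: arXiv:0901.1140.
4. M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979. Problem GT8.
5. F. Grandoni and T. Rothvoß. Pricing on paths: A PTAS for the highway problem. In *Proceedings of the 22nd Annual ACM-SIAM Symposium on Discrete Algorithms*, 2011. arXiv:1004.3051.
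6. A. Grigoriev, J. van Loon, and M. Uetz. On the complexity of the highway pricing problem. METEOR Research Memorandum RM/08/030, Maastricht University, 2008. Also in *SOFSEM 2010*, volume 5901 of *Lecture Notes in Computer Science*. Theorem numbers refer to the memorandum.
7. V. Guruswami, J. D. Hartline, A. R. Karlin, D. Kempe, C. Kenyon, and F. McSherry. On profit-maximizing envy-free pricing. In *Proceedings of the 16th Annual ACM-SIAM Symposium on Discrete Algorithms*, pages 1164–1173, 2005.
8. R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.
9. R. Khandekar, T. Kimbrel, K. Makarychev, and M. Sviridenko. On hardness of pricing items for single-minded bidders. In *APPROX-RANDOM 2009*, volume 5687 of *Lecture Notes in Computer Science*. Springer, 2009.
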